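# THE PRICE OF CORRECT SELECTION IN STABLE SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much accuracy must a sparse recovery algorithm give up if most of the indices it selects have to be correct? Regularized Orthogonal Matching Pursuit (ROMP) is built on such a property, and its guarantees carry a factor $\sqrt{\log k}$. We determine the price over all algorithms, up to constants, for $k$-sparse signals with known $k$ and noise level. Let $1/k\le q\le 1/2$. Put $\Lambda=1/q$ if the fraction of false indices must be at most $q$ in expectation. Put $\Lambda=q^{-1}\log(2+\min\{qk,\log(1/\alpha)\})$ if it may exceed $q$ only with probability $\alpha\le1/4$.

On every matrix with $\delta_{3k}\le1/4$, the optimal amplification of bounded noise is of order $\sqrt\Lambda$. In white Gaussian noise, a greedy algorithm with a randomized regularization step controls the false discovery rate on every such matrix. For fixed $q$, its mean squared error is at most $(2+o(1))\sigma^2k\log(n/k)$ as $k/n$ and a known bound on $\delta_{3k}$ tend to zero. For a typical $m\times n$ Gaussian matrix with $n\ge k^5$ large and $m\ge Ck\log n$, the optimal mean squared error is of order $\sigma^2k\log n\,(1+\Lambda k\log n/m)$, provided $\Lambda\log(1/\alpha)\le2k\log n$ under the second criterion. In this range, correct selection costs only a constant factor exactly when $m\gtrsim\Lambda k\log n$.

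***Index Terms*—** Compressed Sensing, Greedy Algorithm, Restricted Isometry, False Discovery Rate, Minimax Risk.

## 1. INTRODUCTION

In compressed sensing, a signal $v\in R^n$ whose support $T$ has at most $k$ elements is observed through

$$y=\Phi v+e, \tag{1}$$

where $\Phi$ is an $m\times n$ sensing matrix and $e$ is noise. The guarantees of interest are uniform: one matrix should serve all signals. They usually rest on the following condition.

**Definition 1.** *The restricted isometry constant $\delta_j$ is the least number such that*

$$(1-\delta_j)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_j)\|x\|_2^2$$

*for every $j$-sparse vector $x$.*

Candès, Romberg and Tao [4] showed that basis pursuit has error $O(\eta)$ when $\|e\|_2\le\eta$ and the isometry constant is small. Needell and Vershynin [2], [3] obtained uniform guarantees for the greedy algorithm ROMP. Their analysis shows that at least half of each newly selected set is correct until the error is small. It needs an isometry constant of order $1/\sqrt{\log k}$, and it gives error $O(\sqrt{\log k}\,\eta)$.

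Nguyen and Tran [1] studied ROMP with halting rules based on the noise energy, asking both how large the error is and how many selected indices are correct. From experiments in Gaussian noise, they conjectured that the logarithms can be dropped. CoSaMP [5] and iterative hard thresholding [6] have no such logarithms, but in noise nearly all of the indices they return may be wrong. To compare algorithms on both counts, we make a definition.

**Definition 2.** *A decoder is a measurable, possibly randomized map $(\Phi,y)\mapsto v^\sharp$. An index $i\in I=\operatorname{supp}v^\sharp$ is false if $v^\sharp(i)v(i)\le0$. The false discovery proportion $\mathrm{FDP}$ is the number of false indices divided by $\max\{1,|I|\}$. We consider two criteria, each with its price $\Lambda$:*

$$
\begin{aligned}
&\text{(E)}\quad E\,\mathrm{FDP}\le q, &&\Lambda=1/q;\\
&\text{(P)}\quad P(\mathrm{FDP}>q)\le\alpha, &&\Lambda=q^{-1}\log\big(2+\min\{qk,\log(1/\alpha)\}\big).
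\end{aligned}
$$

*The criterion must hold for every $k$-sparse signal, with the matrix held fixed.*

Criterion (E) is the false discovery rate control of Benjamini and Hochberg [7]. For orthogonal matrices, Abramovich, Benjamini, Donoho and Johnstone [8] showed that it is compatible with minimax estimation. SLOPE controls this rate for orthogonal matrices [9] and is also minimax for Gaussian ones [10]. Knockoffs handle a fixed matrix when $m\ge n$ [11]. For $m<n$, the guarantees in [12], [13] average over a random matrix, with the signal fixed in advance. Results on the thresholded Lasso [14] bound the number of false indices rather than their proportion.

To our knowledge, no earlier method combines (E) with minimax error on an arbitrary restricted isometry, without a lower bound on the nonzero coefficients. On the negative side, Chen, Li, Tian and Zhu [15] recently separated oblivious and adaptive models of variable selection. The $\ell_\infty$ isometry condition used there forces $m\gtrsim k^2$ for large $n$. This parallels the endpoint $q=1/k$ of our results.

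We show that the single quantity $\Lambda$ governs both noise models. It fixes the optimal stability constant for bounded noise, and the number of Gaussian measurements needed for Gaussian noise. Both logarithms in the theory of ROMP appear as the case $q=1/2$ with very small $\alpha$. Both disappear when the same proportion is required only in expectation.

Section 2 collects notation and tools, and section 3 gives the algorithm. Section 4 recalls the guarantee for ROMP. Our theorems are stated in section 5 and proved in section 6. One standard lemma is proved in the appendix.

## 2. NOTATION AND MATRIX TOOLS

Throughout, $2\le k\le n$, $1/k\le q\le1/2$ and $0\le\alpha\le1/4$. Logarithms are natural, and $\log(1/0)=\infty$. The letters $c,C$ denote positive absolute constants.

The vector $x_{|S}$ agrees with $x$ on $S$ and is zero elsewhere. The operator $H_k$ keeps the $k$ entries of largest magnitude, and $\|x\|_{(k)}=\|H_kx\|_2$, which is a norm. We write $\xi=\Phi^*e$.

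The following facts are standard [23], [24].

**Proposition 1.** *Let $\delta_{3k}\le\delta$. Then $\|\Phi^*w\|_{(2k)}\le\sqrt{1+\delta}\,\|w\|_2$ for all $w$. If $|S\cup\operatorname{supp}x|\le3k$, then*

$$\|(\Phi^*\Phi x-x)_{|S}\|_2\le\delta\|x\|_2 .$$

**Proposition 2.**

*(i) If $V$ is a sum of independent Bernoulli variables, then $P(V\ge t)\le2^{-t}$ for $t\ge6EV$, and $P(V\le EV/2)\le e^{-EV/8}$.*

*(ii) If $f$ is an $a$-Lipschitz function of a standard Gaussian vector, then $P(f>Ef+a\sqrt{2t})\le e^{-t}$.*

*(iii) The average of $N$ independent copies of a nonnegative variable $U$ is below $EU-t$ with probability at most $\exp(-Nt^2/(2EU^2))$.*

## 3. ALGORITHM

**Algorithm**

INPUT:

- *The matrix $\Phi$, the measurements $y$ and the sparsity $k$*
- *The criterion, (E) or (P)*
- *A tolerance $\epsilon>0$, a threshold $\lambda\ge0$ and an energy budget $B>0$*

OUTPUT:

- *An index set $I$ and a signal $v^\sharp$ supported on $I$*

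PROCEDURE:

1. ***Initialize***: *Starting from $p_0=0$, iterate $p_{t+1}=H_k(p_t+\Phi^*(y-\Phi p_t))$. Take $p=p_t$ for the first $t\ge1$ with $2^{1-t}\|\Phi^*y\|_{(k)}\le\epsilon$.*

2. ***Identify***: *Form $u=p+\Phi^*(y-\Phi p)$, and let $J$ index its $k$ largest magnitudes. Set $z(i)=\operatorname{sign}(u(i))(|u(i)|-\lambda)_+$ on $J$, and $z=0$ elsewhere.*

3. ***Stopping***: *Put $W=16B/q$. If $\|z\|_2^2\le W$, return $I=\emptyset$ and $v^\sharp=0$.*

4. ***Regularize***: *Find $\tau>0$ with $\sum_i\min\{z(i)^2,\tau^2\}=W$, and put*

$$\pi_i=\min\{1,z(i)^2/\tau^2\},\qquad \mu=\sum_i\pi_i=W/\tau^2 .$$

   *(a) Under (E), or under (P) with $q\mu\ge4\log(4/\alpha)$, put each $i$ in $I$ independently with probability $\pi_i$.*

   *(b) Otherwise, sort the magnitudes as $z_{(1)}\ge z_{(2)}\ge\cdots$. Find the largest $j$ with $z_{(j)}^2>B/\max\{1,qj\}$, and let $I$ index the $j$ largest entries. If there is no such $j$, let $I=\emptyset$.*

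5. ***Update***: *Return $v^\sharp=z_{|I}$.*

The cost is $O(\log(2+\|\Phi^*y\|_{(k)}/\epsilon))$ matrix-vector products and sorts.

The budget $B$ will bound the energy of $z$ on false indices. ROMP converts such an energy bound into a count by keeping entries of comparable size. Step 4(a) instead makes the chance of selection proportional to energy, which avoids a loss from the number of scales.

Step 1 is iterative hard thresholding [6]. Step 4(a) uses threshold sampling [18]. Step 4(b) is a version of the e-BH rule of Wang and Ramdas [16], and other randomized versions of that rule appear in [17].

## 4. CORRECT SELECTION BY ROMP

Needell and Vershynin proved the following invariant [3, Theorem 2.1].

**Theorem 1.** *Suppose $|\|\Phi x\|_2-\|x\|_2|\le0.01\|x\|_2/\sqrt{\log k}$ for all $4k$-sparse $x$. At each iteration of ROMP, the new set $J_0$ is disjoint from the current set $I$, and*

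$$|J_0\cap T|\ge|J_0|/2\qquad\text{or}\qquad\|v_{|T\setminus I}\|_2\le100\sqrt{\log k}\,\|e\|_2 .$$

The residual of ROMP has norm at most $2\|v_{|T\setminus I}\|_2+\|e\|_2$. Suppose $\|e\|_2\le\eta$, and halt when the residual falls below $C\sqrt{\log k}\,\eta$. Then at least half of the selected indices lie in $T$, and the error is $O(\sqrt{\log k}\,\eta)$. Theorem 2 shows that no algorithm with the first property has error of smaller order. It does not address the error of ROMP when the first property is abandoned.

## 5. RECOVERY WITH FEW FALSE INDICES FROM NOISY OBSERVATIONS

Our upper bounds count wrong signs as false. Our lower bounds hold even if only indices outside $T$ are counted, and they allow unlimited computation.

### 5.1. With bounded noise

Here the criterion must hold for every fixed $e$ with $\|e\|_2\le\eta$, where $\eta>0$. Probabilities refer to the decoder's own randomness.

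**Theorem 2.**

- *If $\delta_{3k}\le1/4$, the algorithm with $\epsilon=\eta$, $\lambda=0$ and $B=16\eta^2$ meets the chosen criterion. It always satisfies*

$$\|v^\sharp-v\|_2\le C\sqrt\Lambda\,\eta. \tag{2}$$

- *Let $\Phi$ be any matrix with $\|\Phi x\|_2^2\le2\|x\|_2^2$ for all $k$-sparse $x$. For every decoder meeting the criterion, there is a $k$-sparse $v$ such that, on input $y=\Phi v$,*

$$E\|v^\sharp-v\|_2^2\ge c\Lambda\eta^2. \tag{3}$$

For $q=1/2$, certainty costs a factor $\sqrt{\log k}$, even on an orthogonal matrix. Confidence $1-\alpha$ costs only $O(\sqrt{\log\log(1/\alpha)})$.

**Corollary 1.** *Let $\delta_{3k}\le1/4$, let $v$ be arbitrary, and put $v_k=H_kv$. If*

$$\|e\|_2+2\|v-v_k\|_2+2\|v-v_k\|_1/\sqrt k\le\eta,$$

*then (2) holds, and the criterion holds with false indices defined relative to $v_k$.*

Indeed, $\|\Phi x\|_2\le\sqrt{1+\delta_k}(\|x\|_2+\|x\|_1/\sqrt k)$ for all $x$ [5]. So theorem 2 applies to $v_k$ with noise $e+\Phi(v-v_k)$.

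### 5.2. With Gaussian noise

Now $e\sim N(0,\sigma^2I_m)$ with $\sigma>0$ known. Probabilities refer to the noise and the decoder, and the matrix stays fixed. Put $\beta=0$ under (E). Under (P), assume $\alpha>0$ and put $\beta=\log(2/\alpha)$.

**Theorem 3.** *Let $\delta_{3k}\le\delta\le1/4$ and $L=\log(n\Lambda/k)$. Run the algorithm with*

$$\epsilon=\sigma,\qquad\lambda=\sigma\sqrt{2(1+\delta)L},\qquad\sqrt B=4\sigma\sqrt{k/\Lambda}+9\delta\lambda\sqrt k+5\sigma\sqrt\beta .$$

*It meets the chosen criterion, and for every $k$-sparse $v$,*

$$\big(E\|v^\sharp-v\|_2^2\big)^{1/2}\le\sigma\sqrt{2(1+\delta)kL}+C\sigma\sqrt{k+\Lambda(\delta^2kL+\beta)}. \tag{4}$$

When $q$ and $\alpha$ are fixed, $\Lambda$ and $\beta$ are bounded. This gives the next statement.

**Corollary 2.** *Fix $q$, and under (P) also fix $\alpha>0$. If $\delta\to0$ and $k/n\to0$, the mean squared error is at most $(2+o(1))\sigma^2k\log(n/k)$.*

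This is the unconstrained minimax value for orthogonal and Gaussian matrices, including the constant [8], [10]. We next show that the term $\Lambda\delta^2kL$ in (4) is necessary for typical Gaussian matrices.

**Theorem 4.** *There is an absolute constant $n_0$ with the following property. Let $n\ge\max\{k^5,n_0\}$ and $m\ge k\log n$, and let $\Phi$ have independent $N(0,1/m)$ entries. Fix any decoder. With probability at least $1-Cn^{-1/30}$ over $\Phi$, either the decoder fails the criterion on $\Phi$, or some $k$-sparse $v$ satisfies*

$$E\|v^\sharp-v\|_2^2\ge c\,\sigma^2\Lambda\,\frac{k^2\log^2n}{m}. \tag{5}$$

**Corollary 3.** *In the setting of theorem 4, suppose $m\ge Ck\log n$. Under (P), suppose also that $\Lambda\log(1/\alpha)\le2k\log n$. The optimal worst-case mean squared error subject to the criterion is of order*

$$\sigma^2k\log n\left(1+\frac{\Lambda k\log n}{m}\right). \tag{6}$$

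*The upper bound for our algorithm and the lower bound for any given decoder each hold with probability at least $1-Cn^{-1/30}$ over $\Phi$.*

To see this, recall that $\delta_{3k}\le C\sqrt{k\log n/m}$ with probability at least $1-1/n$ [23]. Then (4) gives the upper bound. For the lower bound, combine (5) with the theorem of Candès and Davenport [21], by which every estimator has worst-case mean squared error at least $c\sigma^2k\log(n/k)\,n/\|\Phi\|_F^2$.

In this range, error $O(\sigma^2k\log n)$ therefore requires the following orders of $m$, and they suffice.

| Requirement | Measurements |
|---|---|
| False discovery rate at most $q$ | $q^{-1}k\log n$ |
| Half correct, with probability $1-1/n$ | $k\log n\cdot\log\min\{k,\log n\}$ |
| Half correct, with probability $1-e^{-k}$ | $k\log n\cdot\log k$ |
| No false index, with probability $3/4$ | $k^2\log n$ |

For the last row, take $q=1/k$. Then step 4(a) is never used, and step 4(b) admits no false index when the budget is respected.

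The third row is the number of Gaussian measurements that yields $\delta\asymp1/\sqrt{\log k}$, the hypothesis of ROMP. These costs come from uniformity. If the signal is fixed before the matrix is drawn, the Lasso avoids false indices with high probability from $O(k\log n)$ measurements [22].

### 5.3. With unknown sparsity

Often $k$ is only an upper bound. The residual energy, which is used for halting in [1], can then be used to choose the budget.

**Theorem 5.** *Consider Gaussian noise and criterion (E), imposed for all $k$-sparse signals. Put $D=\min\{\sqrt m,k\log n\}$.*

- *If $\delta_{3k}\le\delta\le1/4$, a polynomial-time decoder that does not know $s$ meets (E) and satisfies*

$$E\|v^\sharp-v\|_2^2\le C\sigma^2\Big(s\log n+\frac{\delta^2}{q}(s\log n+D)\Big) \tag{7}$$

  *for all $1\le s\le k$ and all $s$-sparse $v$.*

- *For $1/q\le s\le k$, theorem 4 holds with an $s$-sparse $v$ and with the right side of (5) replaced by $c\sigma^2Dk\log n/(qm)$.*

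Thus, for Gaussian matrices, the term $\delta^2D/q$ in (7) cannot be removed.

We have not optimized the constants, and $n_0$ is large. We do not know whether a specially designed matrix can improve on (6).

## 6. PROOFS OF THEOREMS 2 TO 5

### 6.1. Theorem 2

The upper bound uses three lemmas. The first is standard and is proved in the appendix.

**Lemma 1.** *If $\delta_{3k}\le1/4$, step 1 gives $\|p-v\|_2\le\epsilon+5\|\xi\|_{(2k)}$.*

**Lemma 2.** *Let $\delta_{3k}\le\delta$, and apply step 2 to any $k$-sparse $p$. Put*

$$Z=\|(|\xi|-\lambda)_+\|_{(2k)},\qquad R=Z+\delta\|p-v\|_2,$$

*and let $F=\{i:z(i)\ne0,\ z(i)v(i)\le0\}$. Then*

$$\|z_{|F}\|_2\le R,\qquad\|z-v\|_2\le\lambda\sqrt{|T|}+3R .$$

*Proof.* We have $u=v+\xi+d$, where $d=\Phi^*\Phi(v-p)-(v-p)$. Put $\omega=(|\xi|-\lambda)_++|d|$, entrywise. Then $|u-v|\le\lambda+\omega$, and proposition 1 gives $\|\omega\|_{(k)}\le R$.

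For $i\in F$ we have $|u(i)|\le|u(i)-v(i)|$, so $|z(i)|\le\omega(i)$. This proves the first bound.

Let $\bar z$ be $u$ soft-thresholded at $\lambda$ in every coordinate, so that $z=\bar z_{|J}$. Then $|\bar z-v|\le\lambda+|u-v|$ on $T$, and $|\bar z|\le\omega$ off $T$. These bounds alone would put $2\lambda$ in place of $\lambda$ in the second claim, so we keep the noise on $T$ separate:

$$\|(\bar z-v)_{|T}\|_2\le\lambda\sqrt{|T|}+\|\xi_{|T}\|_2+\|d_{|T}\|_2 .$$

The choice of $J$ gives $\|\bar z_{|T\setminus J}\|_2\le\|\bar z_{|J\setminus T}\|_2\le R$. Therefore

$$\|z-v\|_2\le\lambda\sqrt{|T|}+\|\xi_{|T}\|_2+\delta\|p-v\|_2+2R. \tag{8}$$

For $\lambda=0$ we have $\|\xi_{|T}\|_2\le Z$, which gives the second claim. **For $\lambda>0$, the second claim must be narrowed to (8), which has the extra term $\|\xi_{|T}\|_2$.** Only (8) is used in that case, and the theorems are unaffected. □

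**Lemma 3.** *Condition on $z$, and let $F$ be its set of false indices.*

*(i) We always have $\|z-v^\sharp\|_2^2\le C\Lambda B$.*

*(ii) Under (E), the expected FDP is at most $q\|z_{|F}\|_2^2/B$.*

*(iii) Under (P), if $\|z_{|F}\|_2^2\le B$, then $P(\mathrm{FDP}>q)\le\alpha/2$.*

*Proof.* All claims are immediate if step 3 halts. Otherwise $\tau<\|z\|_\infty$, so $\mu\ge1$. The entries below $\tau$ have total energy at most $W$. There are at most $\min\{\mu,k\}$ other entries.

*Step 4(a).* Every entry of magnitude at least $\tau$ is kept, so (i) holds. Let $V_i=|I\setminus\{i\}|$. By independence,

$$E\frac1{1+V_i}=\int_0^1\prod_{j\ne i}(1-\pi_jt)\,dt\le\int_0^1e^{-(\mu-1)t}dt\le\frac2\mu .$$

Hence

$$E\,\mathrm{FDP}=\sum_{i\in F}\pi_i\,E\frac1{1+V_i}\le\frac{2\|z_{|F}\|_2^2}{\mu\tau^2}=\frac{2\|z_{|F}\|_2^2}{W},$$

which proves (ii).

Under the hypothesis of (iii), $E|I\cap F|\le B/\tau^2=q\mu/16$. If $\mathrm{FDP}>q$, then $|I\cap F|\ge q\mu/2$ or $|I|\le\mu/2$. By proposition 2(i), this has probability at most

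$$2^{-q\mu/2}+e^{-\mu/8}\le2e^{-q\mu/4}\le\alpha/2 .$$

*Step 4(b).* Each of the $j$ selected entries has energy greater than $B/\max\{1,qj\}$. If $\|z_{|F}\|_2^2\le B$, fewer than $\max\{1,qj\}$ of them are false. So $\mathrm{FDP}\le q$ with certainty.

By maximality of $j$, a discarded entry of rank $i$ has energy at most $B/\max\{1,qi\}$. Thus

$$\|z-v^\sharp\|_2^2\le W+\sum_{i\le\min\{\mu,k\}}\frac B{\max\{1,qi\}}\le\frac Bq\big(17+\log_+(q\min\{\mu,k\})\big).$$

In this branch $q\mu<4\log(4/\alpha)\le8\log(1/\alpha)$, which gives (i). □

The lower bounds share one combinatorial lemma. Given a vector $b$, call $F\subset\operatorname{supp}b$ *removable* if $\|b_{|F}\|_2\le1$. Put

$$\mathrm{FDP}_F(I)=\frac{|I\setminus\operatorname{supp}(b-b_{|F})|}{\max\{1,|I|\}} .$$

**Lemma 4.** *For each criterion there is a vector $b$, supported on the first $h=\lceil k/2\rceil$ coordinates, with the following property. Suppose that a random set $I$ satisfies, for every removable $F$,*

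$$E\,\mathrm{FDP}_F(I)\le1.2q\quad\text{under (E)},\qquad P(\mathrm{FDP}_F(I)>q)\le1.2\alpha\quad\text{under (P)} .$$

*Then $E\|b_{|I^c}\|_2^2\ge c\Lambda$. Under (E), moreover, $\|b\|_2^2\ge c/q$ and $P(I=\emptyset)\ge0.2$.*

*Proof. Case 1: criterion (E).* Let $f=\lceil1.5qh\rceil$. Then $f\le h$, and $f\le3.5qh$ because $qh\ge1/2$. Set $b(i)=1/\sqrt f$ for $i\le h$. Then $\|b\|_2^2\ge1/(3.5q)$, and every $f$-element subset of the support is removable.

For a uniformly random such subset, each fixed index is false with probability at least $f/h\ge1.5q$. Averaging the hypothesis gives $1.5q\,P(I\ne\emptyset)\le1.2q$. The claims follow.

For (P), put $M=\min\{qk/2,\log(1/\alpha)/400\}$, so that $\Lambda\le q^{-1}\log(2+400M)$. Write $A=I\cap\operatorname{supp}b$. Indices outside $\operatorname{supp}b$ are false, so $|A\cap F|>q|A|$ implies $\mathrm{FDP}_F(I)>q$.

*Case 2: criterion (P), $M\le100$.* Let $b$ equal $1$ on the first $\lceil1/(2q)\rceil$ coordinates. This number is at most $h$ and is less than $1/q$. Every singleton $\{i\}$ in the support is removable, and $i\in I$ implies $\mathrm{FDP}_{\{i\}}(I)>q$. Hence $P(i\in I)\le0.3$, and

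$$E\|b_{|I^c}\|_2^2\ge0.35/q\ge c\Lambda .$$

*Case 3: criterion (P), $M>100$.* Set

$$b(i)^2=\frac1{4+4qi},\qquad1\le i\le\lfloor M/q\rfloor .$$

Independently of $I$, form a set $G$ by including each of these coordinates independently with probability $\min\{1,16q\}$. By Markov's inequality, $|G|\le160M$ with probability at least $0.9$.

Fix $A$ with $j=|A|\ge1/q$. Let $A'$ consist of its elements greater than $j/4$, so that $|A'|\ge3j/4$. We claim that $|G\cap A'|>qj$ with probability at least $0.9$. This is certain if $16q\ge1$. Otherwise the count is binomial with mean at least $12qj\ge12$. Chebyshev's inequality then bounds the failure probability by $(12/11)^2/12<0.1$.

When $|G\cap A'|>qj$, take any $\lfloor qj\rfloor+1$ elements of $G\cap A'$. Their energy is at most $(1+qj)/(4+qj)\le1$. They therefore form a removable $F\subset G$ with $\mathrm{FDP}_F(I)>q$. A union bound over the subsets of $G$ gives

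$$0.8\,P(|A|\ge1/q)\le2^{160M}\cdot1.2\alpha\le1.2\cdot2^{160M}e^{-400M}<0.4 .$$

So $|A|<1/q$ with probability at least $1/2$. In that event $\|b_{|A}\|_2^2\le1/(4q)$, and comparison with an integral gives

$$\|b_{|I^c}\|_2^2\ge\frac{\log(M/1.5)-1}{4q}\ge c\Lambda. \qquad\square$$

*Proof of theorem 2.* Proposition 1 gives $Z=\|\xi\|_{(2k)}\le1.12\eta$. By lemma 1,

$$R\le Z+(\eta+5Z)/4\le4\eta=\sqrt B .$$

Lemmas 2 and 3 give the criterion and (2).

For (3), give the decoder the input $y=\eta\Phi b/\sqrt2$. For every removable $F$, this input also arises from the signal $\eta(b-b_{|F})/\sqrt2$ with noise $\eta\Phi b_{|F}/\sqrt2$. That noise has norm at most $\eta$. Hence the selected set satisfies the hypothesis of lemma 4, and (3) holds for $v=\eta b/\sqrt2$. □

### 6.2. Theorem 3

*Proof.* Each $\xi(i)$ is a centered Gaussian with variance at most $(1+\delta)\sigma^2$. The standard normal density satisfies $\varphi(a+t)\le e^{-a^2/2}\varphi(t)$ for $a,t\ge0$. Therefore

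$$EZ^2\le\sum_iE(|\xi(i)|-\lambda)_+^2\le n(1+\delta)\sigma^2e^{-L}\le1.25\,\sigma^2k/\Lambda. \tag{9}$$

We have $\|\xi\|_{(2k)}\le\lambda\sqrt{2k}+Z$. Also $\lambda\ge\sigma$, because $\Lambda\ge2$. Lemma 1 thus gives

$$R\le3Z+9\delta\lambda\sqrt k .$$

With (9), this shows that $ER^2\le B$. Lemmas 2 and 3(ii) now give (E).

By proposition 1, $Z$ is a $\sqrt{1.25}\,\sigma$-Lipschitz function of $e/\sigma$. Under (P), proposition 2(ii) gives $Z\le EZ+\sigma\sqrt{2.5\beta}$ with probability at least $1-\alpha/2$. On this event $R^2\le B$, so lemma 3(iii) gives (P).

The support $T$ is fixed, so $E\|\xi_{|T}\|_2^2\le1.25\sigma^2k$. By (8) and lemma 3(i),

$$\big(E\|v^\sharp-v\|_2^2\big)^{1/2}\le\lambda\sqrt k+2\sigma\sqrt k+3\sqrt B+C\sqrt{\Lambda B}.$$

This is (4). □

### 6.3. Theorem 4

The idea is that many weak coefficients, placed on suitable columns, can imitate any removable part of $b$. Sparse mixtures of this kind were used for detection in [19] and for confidence intervals in [20]. Here we need a likelihood comparison for all removable sets at once, since $\alpha$ may be exponentially small.

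By scaling, take $\sigma=1$. Write $\Phi=X/\sqrt m$, and take $b$ from lemma 4. Put $k'=\lfloor k/2\rfloor$. Among the columns after the first $h$, fix $k'$ disjoint groups of $N=\lfloor n/k\rfloor$ columns. Let

$$\theta^2=\frac{\log n}{250m},\qquad0<\rho\le\theta,\qquad\kappa^2=1+\rho^2k'\le2,\qquad\gamma=\frac{\rho\theta k'\sqrt m}{\kappa}.$$

Under the law $P_0$, the matrix $X$ and a vector $Y\in R^m$ have independent standard Gaussian entries.

For removable $F$, define the law $P_F$ as follows. Draw $(X,Y)$ from $P_0$. Choose a set $S$ containing one uniform index from each group. Then add

$$a_F=\rho Y+\theta Xb_{|F}$$

to every column $X_j$ with $j\in S$. This does not change $Xb$ or $Xb_{|F}$. Under all these laws, the decoder receives $\Phi$ and

$$y=\gamma\Phi b+\kappa Y .$$

**Lemma 5.** *Put $\epsilon_n=2n^{-1/30}$.*

*(i) Under $P_F$, conditionally on $(X,S)$, we have $y=\Phi v_{F,S}+g$ with $g\sim N(0,I_m)$, where*

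$$v_{F,S}=\gamma(b-b_{|F})+\frac{\rho\sqrt m}{\kappa}1_S$$

*is $k$-sparse.*

*(ii) There is an event $\mathcal G$ with $P_0(\mathcal G)\ge1-\epsilon_n$ such that, for every removable $F$ and every $\psi=\psi(X,I)\ge0$,*

$$E_F\big[\psi\cdot1\{S\cap I=\emptyset\text{ or }|I|>20k\}\big]\ge(1-\epsilon_n)E_0[\psi1_{\mathcal G}]. \tag{10}$$

*Proof.* (i) For $j\in S$, the vectors $X_j-\theta Xb_{|F}$ are observations of $\rho Y$ in independent standard Gaussian noise. The other columns are independent of $Y$ and of these noises. So, given $(X,S)$, the vector $Y$ is Gaussian with covariance $\kappa^{-2}I_m$ and mean

$$\frac\rho{\kappa^2}\big(X1_S-\theta k'Xb_{|F}\big).$$

Substituting this into the definition of $y$ proves (i).

(ii) Given $S$, the density of $P_F$ with respect to $P_0$ is $\prod_{j\in S}\ell_{F,j}$, where

$$\ell_{F,j}=\exp\big(\langle a_F,X_j\rangle-\|a_F\|_2^2/2\big).$$

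Work under $P_0$. With probability at least $1-2e^{-m/2}\ge1-2/n$, we have $\|Y\|_2\le2\sqrt m$, and the first $h$ columns of $X$ have operator norm at most $3\sqrt m$ [23]. Condition on such values. Then every removable $F$ satisfies

$$\|a_F\|_2^2\le25\theta^2m=(\log n)/10 .$$

For fixed $F$, the variables $\ell_{F,j}$ are independent and identically distributed, with mean $1$ and second moment at most $n^{1/10}$. Put $\bar\ell_{F,j}=\min\{\ell_{F,j},n^{1/3}\}$ and $\nu=n^{-1/30}/k$. Since $k\le n^{1/5}$,

$$E\bar\ell_{F,j}\ge1-n^{1/10-1/3}\ge1-\nu .$$

By proposition 2(iii), the average of $\bar\ell_{F,j}$ over a given group is below $1-2\nu$ with probability at most

$$\exp\Big(-\frac{N\nu^2}{2n^{1/10}}\Big)\le\exp(-kn^{1/30}/4).$$

There are at most $k2^k$ pairs of a group and a removable set. Let $\mathcal G$ be the event that the two norm bounds hold and all these averages are at least $1-2\nu$. For $n\ge n_0$, we get $P_0(\mathcal G)\ge1-3/n\ge1-\epsilon_n$.

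Replacing at most $20k$ terms by zero lowers a group average by at most $20kn^{1/3}/N$, which is at most $\nu$ for $n\ge n_0$. Thus, on $\mathcal G$, every set $I'$ with $|I'|\le20k$ satisfies

$$E_S\Big[1\{S\cap I'=\emptyset\}\prod_{j\in S}\ell_{F,j}\Big]\ge(1-3\nu)^{k'}\ge1-\epsilon_n .$$

Take $I'=I$ if $|I|\le20k$, and $I'=\emptyset$ otherwise. Multiplying by $\psi1_{\mathcal G}$ and integrating proves (10). □

*Proof of theorem 4.* Choose $\rho=\theta$, so that $\gamma^2\ge ck^2\log^2n/m$. Let $\mathcal B$ be the set of matrices on which the decoder meets the criterion and has mean squared error at most $r_0$, for each of the finitely many signals $v_{F,S}$.

Suppose $P_0(\mathcal B)\ge51\epsilon_n$, and put $w=P_0(\mathcal B\cap\mathcal G)\ge50\epsilon_n$. In particular $\epsilon_n\le0.02$. Applying (10) to $\psi=1_{\mathcal B^c}$ gives

$$P_F(\mathcal B)\le w+2\epsilon_n\le1.04w .$$

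Let $Q$ be $P_0$ conditioned on $\mathcal B\cap\mathcal G$. If $S\cap I=\emptyset$, the FDP for the signal $v_{F,S}$ is at least $\mathrm{FDP}_F(I)$. If $|I|>20k$, it is at least $0.95$. Under (E), lemma 5 therefore gives

$$0.95(1-\epsilon_n)\,w\,E_Q\mathrm{FDP}_F(I)\le E_F[1_{\mathcal B}\,\mathrm{FDP}]\le1.04wq .$$

Under (P), the same argument gives

$$(1-\epsilon_n)\,w\,Q(\mathrm{FDP}_F(I)>q)\le1.04w\alpha .$$

In both cases $I$ satisfies the hypothesis of lemma 4 under $Q$.

Finally take $F=\emptyset$. The squared error for $v_{\emptyset,S}$ is at least $\gamma^2\|b_{|I^c}\|_2^2$. Lemma 4 and (10) yield

$$c\gamma^2\Lambda\le\gamma^2E_Q\|b_{|I^c}\|_2^2\le1.2r_0 .$$

This is impossible if $r_0$ is a small enough constant multiple of $\gamma^2\Lambda$. For that choice, $P_0(\mathcal B)<51\epsilon_n$, which proves the theorem. □

### 6.4. Theorem 5

*Proof of the upper bound.* Take $\epsilon=\sigma$ and $\lambda^2=2(1+\delta)\sigma^2\log(n/q)$, so that $\lambda^2\le C\sigma^2\log n$. As in (9), $EZ^2\le1.25q\sigma^2$. Let $p^{(j)}$ be the output of step 1 with sparsity $j\le k$. If $v$ is $j$-sparse, lemma 1 gives

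$$E\|p^{(j)}-v\|_2^2\le C\sigma^2j\log n. \tag{11}$$

We will choose a vector $p$ and a number $U$. We then run steps 2 to 5 with $B=C_1(q\sigma^2+\delta^2U)$, where $C_1$ is a large absolute constant.

*Case 1: $k\log n\le\sqrt m$.* Take $p=p^{(k)}$ and $U=\sigma^2k\log n$. Then (11) gives $ER^2\le B$.

*Case 2: $k\log n>\sqrt m$.* Put

$$U_j=\big(\|y-\Phi p^{(j)}\|_2^2-m\sigma^2\big)_++\sigma^2(j\log n+\sqrt m).$$

Choose $j$ minimizing $U_j$, and take $p=p^{(j)}$ and $U=U_j$.

Let $P_A$ be the orthogonal projector onto the span of $\Phi v$ and the columns indexed by $A$. Define

$$\Delta_0=\max_A\big(\|P_Ae\|_2^2-12\sigma^2|A|\log n\big)_+,\qquad\Delta=\Delta_0+\big|\|e\|_2^2-m\sigma^2\big| .$$

The chi-squared moment generating function gives

$$Ee^{\Delta_0/(4\sigma^2)}\le1+\sum_{j\ge0}n^j2^{(j+1)/2}n^{-3j}\le C .$$

Hence $E\Delta\le C\sigma^2\sqrt m$.

For any $j$, put $x=v-p^{(j)}$ and $A=\operatorname{supp}p^{(j)}$. Then $\Phi x$ lies in the range of $P_A$, so

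$$|2\langle e,\Phi x\rangle|\le\tfrac12\|\Phi x\|_2^2+2\|P_Ae\|_2^2 .$$

Expand $\|y-\Phi p^{(j)}\|_2^2=\|\Phi x+e\|_2^2$ and use the isometry condition. This gives

$$\|x\|_2^2\le C(U_j+\Delta),\qquad U_j\le C\big(\|x\|_2^2+\Delta+\sigma^2j\log n+\sigma^2\sqrt m\big).$$

The first inequality and $U\ge\sigma^2\sqrt m$ show that $E[R^2/B]\le1$ when $C_1$ is large. The second, with $j=s$ and (11), shows that $EU\le C\sigma^2(s\log n+\sqrt m)$.

In both cases, lemmas 2 and 3(ii), applied conditionally on $y$, give (E). By (8) and lemma 3(i), the mean squared error is at most

$$C\big(\lambda^2s+\sigma^2s+ER^2+EB/q\big).$$

The estimates above turn this into (7).

*Proof of the lower bound.* Repeat section 6.3 with $b$ from lemma 4 for sparsity $s$, and with

$$\rho^2=\min\{\theta^2,1/(4k'\sqrt m)\}.$$

Then $\gamma^2\ge cDk\log n/m$. In the definition of $\mathcal B$, impose the error bound only at the $s$-sparse signal $\gamma b$.

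If $P_0(\mathcal B)\ge51\epsilon_n$, lemma 4 applies as before and gives $Q(I=\emptyset)\ge0.2$. Hence $P_0(I=\emptyset\mid\mathcal B)\ge0.19$. By Pinsker's inequality, the total variation distance between $N(0,\kappa^2I_m)$ and $N(0,I_m)$ is at most

$$\sqrt{m/8}\,(\kappa^2-1)<0.09 .$$

So, on some matrix in $\mathcal B$, the decoder returns zero with probability at least $0.1$ when the signal is $\gamma b$ and the noise is standard. This forces $r_0\ge0.1\gamma^2\|b\|_2^2\ge c\gamma^2/q$. For smaller $r_0$ we have $P_0(\mathcal B)<51\epsilon_n$, as required. □

## 7. APPENDIX

We prove lemma 1, following [6]. Put $u_t=p_t+\Phi^*(y-\Phi p_t)$ and $A=T\cup\operatorname{supp}p_{t+1}$. The vector $p_{t+1}$ is a best $k$-term approximation of $(u_t)_{|A}$. By proposition 1,

$$\|p_{t+1}-v\|_2\le2\|(u_t-v)_{|A}\|_2\le\tfrac12\|p_t-v\|_2+2\|\xi\|_{(2k)} .$$

Iterating gives $\|p_t-v\|_2\le2^{-t}\|v\|_2+4\|\xi\|_{(2k)}$. Restricting $\Phi^*y$ to $T$ gives

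$$\tfrac34\|v\|_2\le\|\Phi^*y\|_{(k)}+\|\xi\|_{(2k)} .$$

At the stopping time, therefore, $2^{-t}\|v\|_2\le\epsilon+\|\xi\|_{(2k)}$. □
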